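# Mean-Variance Portfolio Selection with Gaussian Drift and Gaussian Signals: A Sharp Variance-Ratio Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the unconstrained continuous-time mean-variance problem when the interest rate is deterministic and the market price of risk is a square-integrable Gaussian process. The investor observes the returns and any family of signals, and the drift, the noise and the signals are jointly Gaussian. No Markov property, completeness or bound on correlations is assumed. The minimal variance is positive if and only if every deterministic position in the normalized returns, opened at any date, has a conditional variance greater than one half of its quadratic variation. In that case we give the frontier in closed form and an exact condition for an efficient portfolio to exist. Otherwise the Sharpe ratio is unbounded. Whenever the frontier collapses at a finite horizon, efficient portfolios disappear strictly earlier. For linear factor models with a Kalman–Bucy filter, the solution needs only the filter's Riccati equation and linear ordinary differential equations.

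## 1 Introduction

Markowitz [18] proposed to choose, among all portfolios with a prescribed mean, the one of least variance. The dynamic problem with deterministic coefficients was solved by Li and Ng [13] in discrete time and by Zhou and Li [28] in continuous time. Bounded random coefficients lead to a stochastic Riccati equation [14, 15]. The semimartingale theory [5, 20] describes the solution once a martingale measure with square-integrable density is known to exist, and [4] weakens this hypothesis to a law of one price. Deciding whether such a hypothesis holds in a given model is a separate task.

In the model of Bielecki and Pliska [3], the appreciation rates are affine in Gaussian factors, so they are unbounded. In practice the factors are also hidden. Mean-variance selection under partial information was studied by Xiong and Zhou [27], and for an unknown constant drift in [7, 26]. Pang, Ni, Li and Yiu [19] sought a solution of the hidden Gaussian factor model through deterministic equations, and they assert that an efficient portfolio exists for every horizon. However, the second-order term is doubled when their trial function is inserted into the Hamilton–Jacobi–Bellman equation, which cancels a quadratic term. They also infer admissibility from adaptedness alone. Section 5.2 shows that the assertion fails within their model.

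The closest general result is due to Abi Jaber, Miller and Pham [1]. For observed Gaussian Volterra factors they solve an operator Riccati equation by a resolvent formula, of which our formula (3.1) is a relative. They restrict the correlation between factors and returns (in one dimension, $\rho^2\le1/2$) and, extending [21], assume an exponential moment. Explosion at a finite horizon is known in scalar models [6, 10, 12]. Sufficient conditions against it, for power utility with expert opinions, are given in [9]. It is also known that spaces of square-integrable gains need not be closed [8]. These results do not determine which Gaussian markets have a nondegenerate frontier, or when that frontier is attained.

This paper answers both questions when the drift, the noise and the signals are jointly Gaussian, the interest rate is deterministic and trading is unconstrained. Let $Y$ be the excess return normalized to unit volatility, and let $\mathcal G_t$ be the investor's information. Define

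$$
\mathrm{VR}(T)=\inf_{0\le t<T}\ \inf_{\varphi\ne0}\ \frac{\operatorname{Var}\big(\int_t^T\varphi^\top dY\,\big|\,\mathcal G_t\big)}{\int_t^T|\varphi|^2ds},\tag{1.1}
$$

where $\varphi\in L^2([t,T];\mathbb R^m)$ is deterministic. This is a conditional form of the variance ratio of Lo and MacKinlay [17]. Our main results are as follows.

1. The maximal Sharpe ratio is finite if and only if $\mathrm{VR}(T)>1/2$, and it then has a closed form (Theorem 4.1).
2. When it is finite, an efficient portfolio exists if and only if a second covariance inequality holds (Theorem 4.1).
3. If $\mathrm{VR}$ reaches $1/2$ at a finite horizon, then on an interval of shorter horizons the frontier is nondegenerate but no efficient portfolio exists (Theorem 4.2).

The number $1/2$ has a simple origin. Suppose a position has quadratic variation $1$ and conditional variance $c$. A claim that pays one unit when the position ends near a remote level $x$ costs about $e^{-x^2/2}$ to replicate, while its $L^2$ norm is about $e^{-x^2/4c}$. If $c<1/2$, selling this claim is almost riskless relative to the premium. The main point is the converse: if all these elementary tests are passed strictly, then no dynamic use of the signals makes the Sharpe ratio unbounded.

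When only returns are observed, the market is complete and the first result amounts to a classical computation with Gaussian densities [22]. With signals the market is in general incomplete, the answer depends on the information, and the dates $t>0$ in (1.1) cannot be omitted.

Section 2 sets up the model and an auxiliary problem, which Section 3 solves. Section 4 proves the main theorems. Section 5 treats linear factor models and stationary markets, and Section 6 concludes.

## 2 Mean-Variance Model

Let $(\Omega,\mathcal F,P,\{\mathcal F_t\})$ satisfy the usual conditions and carry an $m$-dimensional Brownian motion $B$. A bank account pays a locally bounded deterministic rate $r$. The stock prices follow

$$
dS_t=\operatorname{diag}(S_t)\{r(t)\mathbf 1\,dt+\Sigma_t\,dY_t\},\qquad Y_t=\int_0^t\theta_s\,ds+B_t,
$$

where the market price of risk $\theta$ is progressively measurable.

At each time $t$ the investor observes $Y_t$ and an arbitrary, possibly empty, set of $\mathcal F_t$-measurable signals. Let $\{\mathcal G_t\}$ be the usual augmentation of the resulting filtration. The volatility $\Sigma$ is invertible and $\mathcal G$-predictable.

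If $\pi_t$ denotes the amounts held in the stocks, the wealth $X$ satisfies

$$
e^{\int_t^Tr}X_t=x_0e^{\int_0^Tr}+g^u_t,\qquad g_t^u=\int_0^tu_s^\top dY_s,\qquad u_t=e^{\int_t^Tr}\,\Sigma_t^\top\pi_t .
$$

We identify $\pi$ with $u$.

**Definition 2.1.** A $\mathcal G$-progressive portfolio $u$ is *admissible* if $E\int_0^T|u_t|^2dt<\infty$ and $E\sup_{t\le T}|g_t^u|^2<\infty$. The set of admissible portfolios is $\Pi$.

Remark 4.1 discusses what happens if either condition is dropped.

**Definition 2.2.** Fix $\bar x$ with $\bar g:=\bar x-x_0e^{\int_0^Tr}>0$. The *mean-variance problem* is

$$
\text{minimize }\operatorname{Var}X_T\quad\text{subject to}\quad u\in\Pi,\ \ EX_T=\bar x. \tag{2.1}
$$

A minimizer is an *efficient portfolio*. The infimum, as a function of $\bar x$, is the *frontier*.

The following assumption is in force throughout.

*Assumption (G).* The processes $\theta$ and $B$ and all signals are jointly Gaussian, $E\int_0^T|\theta_t|^2dt<\infty$ for every $T$, and $\mathcal G_0$ is trivial.

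**Remark 2.1.** This covers the model of [19], observed or hidden factors with rough paths or long memory, and expert opinions arriving continuously or at deterministic dates.

Let $\mathcal H_t$ be the intersection, over $s>t$, of the closed linear spans of the centered observations made up to time $s$. Then $\mathcal G_t=\sigma(\mathcal H_t)$ up to null sets, and conditional covariances given $\mathcal G_t$ are deterministic. Put $\hat\theta_t=E[\theta_t|\mathcal G_t]$. The innovation $v=Y-\int\hat\theta\,dt$ is a $\mathcal G$-Brownian motion [16].

Write $H=L^2([0,T];\mathbb R^m)$, with norm $\|\cdot\|$, and $Y(\varphi)=\int_0^T\varphi^\top dY$. Let $\chi_{s,t}$ be multiplication by $1_{(s,t]}$, and put $\chi_t=\chi_{t,T}$ and $H_t=\chi_tH$. Since $\|\hat\theta\|$ has all moments, the inequalities of Hölder and Doob give

$$
E\|u\|^q<\infty\ \text{ for some }q>2\quad\Longrightarrow\quad u\in\Pi. \tag{2.2}
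$$

Our state variable is the whole forecast curve

$$
f_t=E[\hat\theta\,|\,\mathcal G_t]\in H .
$$

It is a càdlàg Gaussian martingale with $f_0=E\theta$ and $f_T=\hat\theta$, and $f_t-f_s\in H_s$ for $t>s$. Its covariance operator $N_t$ is of trace class, nondecreasing and càdlàg in trace norm. Write $dN_t=n_t\,\nu(dt)$, where $\nu=d\operatorname{tr}N$, $n_t\ge0$ and $\operatorname{tr}n_t=1$. Let $N^c$ be the continuous part of $N$. The process $f-f_0$ is the sum of a continuous Gaussian martingale with covariance $N^c$ and of independent Gaussian jumps, with covariances $\Delta N_t$, at the atoms of $\nu$.

Define $K\varphi=E[\hat\theta\int_0^T\varphi^\top dv]$. By Bessel's inequality $K$ is Hilbert–Schmidt on $H$. Its kernel $k(s,t)$ vanishes for $s<t$, so $KH_t\subset H_t$. With $k_t=k(\cdot,t):\mathbb R^m\to H$ we have $(K^*\varphi)(t)=k_t^*\varphi$. The martingale $f-\int k\,dv$ is uncorrelated with $v$, hence independent of it. Therefore

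$$
d[f,v]_t=k_t\,dt,\qquad dN_t^c\ge k_tk_t^*\,dt. \tag{2.3}
$$

For $\varphi\in H_t$,

$$
Y(\varphi)-E[Y(\varphi)|\mathcal G_t]=\int_t^T\varphi^\top dv+\langle\varphi,f_T-f_t\rangle .
$$

It follows that

$$
2\operatorname{Var}(Y(\varphi)|\mathcal G_t)-\|\varphi\|^2=\langle\varphi,R_t\varphi\rangle,\qquad R_t:=I+2\chi_t(K+K^*)\chi_t+2(N_T-N_t). \tag{2.4}
$$

The operator $R_t$ preserves $H_t$ and is the identity on $H_t^\perp$. Let $\lambda(t)$ be the minimum of its spectrum. We write $R_t^{(T)}$ and $\lambda_T(t)$ when the horizon varies.

**Lemma 2.1.**

(i) The function $\lambda$ is right-continuous and lower semicontinuous, $\lambda(T)=1$, and $2\mathrm{VR}(T)-1=\min_t\lambda(t)$.

(ii) The number $\lambda_T(t)$ is nonincreasing in $T$, and continuous in $T$ uniformly in $t$. The function $\mathrm{VR}$ is continuous and nonincreasing, with $\mathrm{VR}(0+)=1$.

(iii) Along partitions of $[0,T]$ with mesh tending to zero, $\sum_iE\|\chi_{t_i,t_{i+1}}(\hat\theta-f_{t_i})\|^2\to0$.

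*Proof.* The operator $R_t-I$ is compact and càdlàg in norm. Also $R_T=I$ and $R_{t-}=R_t+2\Delta N_t\ge R_t$. Together with (2.4), this gives (i).

For $T<T'$, (2.4) shows that $R^{(T)}_t-I=\chi_{0,T}(R_t^{(T')}-I)\chi_{0,T}$. The operators $R_t^{(T')}-I$ form a relatively compact set of compact operators, and $\chi_{0,T}$ is strongly continuous in $T$. This gives (ii).

In (iii) we may replace $\hat\theta$ by $f_{t_{i+1}}$. The sum then equals $\int\operatorname{tr}(\chi^{(s)}n_s)\,\nu(ds)$, where $\chi^{(s)}$ is the indicator of the cell containing $s$. It tends to zero by dominated convergence. $\square$

Define the *critical horizon*

$$
T^*=\inf\{T:\mathrm{VR}(T)\le1/2\}\in(0,\infty].
$$

By Lemma 2.1, $\mathrm{VR}(T)>1/2$ exactly when $T<T^*$.

As in [19, 28], we first minimize $E(X_T-\alpha)^2$ for a fixed target $\alpha$. After scaling, this is the *auxiliary problem*

$$
\text{minimize }E(1-g_T^u)^2\quad\text{over }u\in\Pi. \tag{2.5}
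$$

Its value is the squared distance from $1$ to the closure $\mathcal K$ of $\{g^u_T:u\in\Pi\}$ in $L^2(\mathcal G_T)$.

## 3 Optimal Policy for the Auxiliary Problem

### 3.1 Analysis of the Bellman equation

In this subsection we fix $t_0$ and assume that $\lambda>0$ on $[t_0,T]$. On this interval define

$$
\Psi_t=R_t^{-1}\chi_t,\qquad \psi_t=\Psi_tf_t,\qquad p_t=2k_t^*\psi_t,\qquad \kappa_t=\hat\theta_t-p_t, \tag{3.1}
$$

$$
\ell_t=\int_t^T\operatorname{tr}(\Psi_s\,dN_s^c)+\frac12\sum_{t<s\le T}\log\det(I+2\Psi_s\Delta N_s), \tag{3.2}
$$

$$
L_t=\exp\{-\ell_t-\langle f_t,\Psi_tf_t\rangle\}. \tag{3.3}
$$

The operators $\Psi_t$ are nonnegative, uniformly bounded and strongly càdlàg. Hence $\ell$ is finite, $0<L\le1=L_T$, and $\kappa$ is a Gaussian process with $E\int_{t_0}^T|\kappa|^2dt<\infty$.

The candidate value function is $L_t$ times the squared shortfall. In the language of [5], $L$ is the candidate opportunity process. The next lemma shows that it solves the Bellman equation, and that $\Psi$ cannot explode unless $\ell$ does.

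**Lemma 3.1.** On $[t_0,T]$ there is a local martingale $M$ such that

$$
dL_t=L_t|\kappa_t|^2dt+dM_t,\qquad d[M,v]_t=-L_tp_t\,dt. \tag{3.4}
$$

Moreover,

$$
\|\Psi_t\|\le2e^{8\ell_t}. \tag{3.5}
$$

*Proof.* The map $t\mapsto\Psi_t$ need not be differentiable, so we work with increments.

*Step 1: one increment.* Fix $s<t$ and $g\in H$. Put $\chi=\chi_{s,t}$, $\delta N=N_t-N_s$, $a=\Psi_sg$ and $b=\Psi_tg$. Since $KH_t\subset H_t$ and $N_T-N_t$ has range in $H_t$, formula (2.4) gives

$$
R_sb=\chi_tg+2\chi K^*b+2\,\delta N\,b,\qquad \chi a=\chi(g-2K^*a)-2\chi K\chi a-2\chi\,\delta N\,a .
$$

Take the inner product of the first identity with $a$, and then insert the second. We obtain

$$
\langle g,(\Psi_t-\Psi_s)g\rangle=-\langle\chi(g-2K^*a),\chi(g-2K^*b)\rangle+2\langle a,\delta N\,b\rangle+\varepsilon, \tag{3.6}
$$

where

$$
|\varepsilon|\le2\|a\|\,\big(\|\chi K\chi\|_{HS}+\operatorname{tr}\delta N\big)\,\|\chi(g-2K^*b)\|.
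$$

*Step 2: summation.* On a cell $(s,t]$ of a partition, with $\delta f=f_t-f_s$, the increment of $\langle f,\Psi f\rangle$ is

$$
\langle f_s,(\Psi_t-\Psi_s)f_s\rangle+2\langle\Psi_tf_s,\delta f\rangle+\langle\delta f,\Psi_t\,\delta f\rangle. \tag{3.7}
$$

We sum each term over the cells and let the mesh tend to zero.

For the first term use (3.6) with $g=f_s$. The vectors $a,b$ are bounded by a constant times $\sup_\tau\|f_\tau\|$. On the cell containing $\tau$ they tend to $\Psi_{\tau-}f_{\tau-}$ and $\Psi_\tau f_{\tau-}$, respectively. By Lemma 2.1(iii) and dominated convergence, both $\sum\chi(g-2K^*a)$ and $\sum\chi(g-2K^*b)$ converge to $\kappa$ in $L^2(dt\times dP)$.

In particular, the maximum of $\|\chi(g-2K^*b)\|$ over the cells tends to zero in probability. Also $\sum\|\chi K\chi\|_{HS}^2\to0$ and $\sum\operatorname{tr}\delta N\le\operatorname{tr}N_T$. Hence $\sum|\varepsilon|\to0$ in probability, and the first sum tends to

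$$
-\int|\kappa_\tau|^2d\tau+2\int\langle\Psi_{\tau-}f_{\tau-},dN_\tau\,\Psi_\tau f_{\tau-}\rangle .
$$

By the Itô isometry, the second sum tends in $L^2$ to $2\int\langle\Psi_\tau f_{\tau-},df_\tau\rangle$.

The third sum tends in probability to

$$
\int\operatorname{tr}(\Psi\,dN^c)+\sum_\tau\langle\Delta f_\tau,\Psi_\tau\Delta f_\tau\rangle .
$$

Indeed, for the continuous part of $f$ the means converge and the variances are $O(\sum(\operatorname{tr}\delta N^c)^2)\to0$. Finitely many jumps can be added pathwise. If the remaining jumps have total variance $\epsilon$, then by Cauchy–Schwarz they change the sum by $O(\sqrt\epsilon)$ in $L^1$, uniformly in the partition.

*Step 3: the equation for $L$.* By Step 2 and (3.2), $-\log L$ is a semimartingale. Up to a pure-jump process of finite variation carried by the atoms of $\nu$, its differential is

$$
-|\kappa|^2dt+2\langle\psi,dN^c\psi\rangle+2\langle\Psi f_-,df\rangle .
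$$

Its continuous martingale part has bracket $4\int\langle\psi,dN^c\psi\rangle$. The terms in $dN^c$ therefore cancel in Itô's formula, and

$$
dL=L|\kappa|^2dt-2L_-\langle\Psi f_-,df\rangle+dM'.
$$

Here $M'$ is a pure-jump process of finite variation, carried by the same atoms. Its variation is locally integrable, because $L$ is bounded and the stochastic integral is square integrable.

At an atom $t$, Gaussian integration and $R_{t-}=R_t+2\Delta N_t$ give

$$
E\big[e^{-\langle f_t,\Psi_tf_t\rangle}\,\big|\,\mathcal G_{t-}\big]=\det(I+2\Psi_t\Delta N_t)^{-1/2}\,e^{-\langle f_{t-},\Psi_{t-}f_{t-}\rangle}.
$$

Thus $E[\Delta L_t|\mathcal G_{t-}]=0$. The compensator of $M'$ vanishes, so $M'$ is a local martingale. Now (3.4) follows from (2.3).

*Step 4: the bound.* Summing (3.6) with a fixed deterministic $g$ gives, in the same way,

$$
\langle g,\Psi_tg\rangle=\int_t^T|g(s)-2k_s^*\Psi_sg|^2ds-2\int_{(t,T]}\langle\Psi_{s-}g,dN_s\,\Psi_sg\rangle .
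$$

The last integral is nonnegative. This is clear off the atoms, and at an atom $2\Psi_{s-}\Delta N_s\Psi_s=\Psi_s-\Psi_{s-}\ge0$. Hence

$$
\langle g,\Psi_tg\rangle\le2\|g\|^2+8\int_t^T\operatorname{tr}(k_s^*\Psi_sk_s)\,\langle g,\Psi_sg\rangle\,ds .
$$

By (2.3), $\int_t^T\operatorname{tr}(k_s^*\Psi_sk_s)\,ds\le\ell_t$. Gronwall's inequality gives (3.5). $\square$

### 3.2 Optimal policy

A global exponential moment of $\kappa$ is not available in general. Conditional moments on short intervals will be enough. We write $\mathcal E$ for the stochastic exponential.

**Lemma 3.2.** Let $\xi$ be a $\mathcal G$-progressive process on $[t_0,T]$ whose centered components lie in $\mathcal H_T$, with $E\int|\xi|^2dt<\infty$. There is a finite partition of $[t_0,T]$ with the following property. On each cell $[s,t]$, the suprema of $\mathcal E(-\int_s^\cdot\xi^\top dv)$ and $\mathcal E(-\int_s^\cdot\xi^\top dY)$ have almost surely finite eighth moments given $\mathcal G_s$.

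*Proof.* By the inequalities of Hölder and Doob, it suffices that

$$
E\Big[\exp\Big(c\int_s^t(|\xi|^2+|\hat\theta|^2)\,d\tau\Big)\Big|\,\mathcal G_s\Big]<\infty
$$

for a large absolute constant $c$. Given $\mathcal G_s$, the pair $(\xi,\hat\theta)$ is a Gaussian element of $L^2[s,t]$. The trace of its covariance is at most $E\int_s^t(|\xi|^2+|\hat\theta|^2)\,d\tau$. Choose the cells so that this is less than $1/(2c)$. $\square$

**Theorem 3.1.**

(i) Suppose $\mathrm{VR}(T)>1/2$. Put $z=\mathcal E(-\int_0^\cdot\kappa^\top dY)$ and $Z=Lz/L_0$. Then $Z$ is a positive square-integrable martingale. The processes $Zz$ and $Zg^u$, $u\in\Pi$, are martingales. The projection of $1$ on $\mathcal K$ is $1-z_T$, and the value of (2.5) is $Ez_T^2=Ez_T=L_0$.

(ii) If $\mathrm{VR}(T)\le1/2$, then $1\in\mathcal K$ and the value of (2.5) is zero.

*Proof.* Start with any $t_0$ such that $\lambda>0$ on $[t_0,T]$, and let $z=\mathcal E(-\int_{t_0}^\cdot\kappa^\top dY)$. By (3.4), the drift of $Lz$ is

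$$
Lz\,(|\kappa|^2-\kappa^\top\hat\theta+\kappa^\top p)=0,
$$

and $d[Lz,v]=-Lz\,\hat\theta\,dt$. Therefore $Lz$ is a local martingale, and so is its product with any stochastic integral against $Y$. In particular $Lz^2$ is a local martingale.

Take the partition of Lemma 3.2 for $\xi=\kappa$. Let $[s,t]$ be a cell, and let $O\in\mathcal G_s$ be any event on which the conditional moments of that lemma are bounded. On this cell, $1_OLz/z_s$ and $1_OLz^2/z_s^2$ are dominated by integrable variables, so they are martingales. Such events exhaust $\Omega$. By positivity and iteration over the cells, $Lz$ and $Lz^2$ are martingales on $[t_0,T]$.

Now let $\zeta\in\mathcal K^\perp$ and $\zeta_t=E[\zeta|\mathcal G_t]$. By (2.2), the portfolio $1_O1_{(s,t]}\,\kappa z/z_s$ is admissible. Its gain is $1_O(1-z_t/z_s)$. Hence

$$
E[\zeta_tz_t/z_s\,|\,\mathcal G_s]=\zeta_s. \tag{3.8}
$$

Since $E[L_tz_t^2/z_s^2|\mathcal G_s]=L_s$, the conditional Cauchy–Schwarz inequality gives $\zeta_s^2/L_s\le E[\zeta_t^2/L_t|\mathcal G_s]$. Iterating, we find

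$$
\zeta_s^2\le L_s\,E[\zeta^2|\mathcal G_s] \tag{3.9}
$$

at every partition point $s$, including $t_0$.

(i) Here we can take $t_0=0$. The martingale properties give $Ez_T=Ez_T^2=L_0$, so $Z_T=z_T/L_0\in L^2$. For $u\in\Pi$ the local martingale $Zg^u$ has an integrable supremum. It is therefore a martingale, and $z_T\in\mathcal K^\perp$.

By (3.9), $E|\zeta_sz_s|\le(L_0E\zeta^2)^{1/2}$ at the partition points. We may thus multiply (3.8) by $z_s$ and take expectations cell by cell. This yields $E[\zeta z_T]=E\zeta$ for all $\zeta\in\mathcal K^\perp$. Hence $1-z_T\in\mathcal K$.

(ii) By Lemma 2.1 there is a last time $t^*<T$ with $\lambda(t^*)\le0$, and $\lambda(t_0)\to0$ as $t_0\downarrow t^*$. So $\|\Psi_{t_0}\|\to\infty$, and $\ell_{t_0}\to\infty$ by (3.5). For $\zeta\in\mathcal K^\perp$, (3.9) gives

$$
(E\zeta)^2\le E\zeta_{t_0}^2\le e^{-\ell_{t_0}}E\zeta^2\longrightarrow0 .
$$

Hence $1$ is orthogonal to $\mathcal K^\perp$. $\square$

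In case (i), $Y$ is a $\mathcal G$-Brownian motion under $dQ=Z_T\,dP$, and $Q$ is the variance-optimal martingale measure. In case (ii), no martingale measure has a square-integrable density.

## 4 Efficient Frontier

We return to problem (2.1), beginning with its feasibility.

**Lemma 4.1.** Problem (2.1) is feasible if and only if $E\|\hat\theta\|^2>0$.

*Proof.* For $u\in\Pi$ we have $Eg_T^u=E\langle u,\hat\theta\rangle$, and $\hat\theta\in\Pi$ by (2.2). $\square$

We also need some standard facts on quadratic functionals [11, Chapter 6]. Let $\mathcal P$ be the $L^2$ closure of the polynomials of degree at most two in the elements of $\mathcal H_T$. Every $U\in\mathcal P$ has the form

$$
U=EU+\sum_jb_j\xi_j+\tfrac12\sum_j\mu_j(\xi_j^2-1),
$$

with orthonormal $\xi_j\in\mathcal H_T$ and square-summable coefficients. The $\mu_j$ are eigenvalues of the symmetric Hilbert–Schmidt operator $\mathsf A_U$ defined by $\langle h,\mathsf A_Uh\rangle=\operatorname{Cov}(U,h^2)$. Integration in each coordinate gives the following.

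* **(F1)** $Ee^U<\infty$ if and only if $\mathsf A_U<I$. This defines an open subset of $\mathcal P$, on which $Ee^U$ is continuous.
* **(F2)** In that case, under the probability $e^UdP/Ee^U$ the elements of $\mathcal H_T$ are jointly Gaussian with covariance operator $(I-\mathsf A_U)^{-1}$.

Suppose $\mathrm{VR}(T)>1/2$. Approximating $\kappa$ by adapted Gaussian step processes shows that

$$
2\log z_t=-2\int_0^t\kappa^\top dY-\int_0^t|\kappa|^2ds \tag{4.1}
$$

belongs to $\mathcal P$. It is continuous in $t$ in $L^2$. By (F2), the probability $dP^*=z_T^2\,dP/L_0$ is Gaussian. Let $V_t$ be the covariance operator of $\chi_tf_t$ under $P^*$. It is deterministic and of trace class.

We can now state the main theorem.

**Theorem 4.1.** Assume (G), and let problem (2.1) be feasible.

(i) If $\mathrm{VR}(T)>1/2$, the frontier is

$$
\inf\operatorname{Var}X_T=\frac{\big(\bar x-x_0e^{\int_0^Tr}\big)^2}{e^{\Gamma(T)}-1},
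$$

where

$$
\Gamma(T)=\langle E\theta,R_0^{-1}E\theta\rangle+\int_0^T\operatorname{tr}(\Psi_t\,dN_t^c)+\frac12\sum_{0<t\le T}\log\det(I+2\Psi_t\Delta N_t)\in(0,\infty).
$$

(ii) In that case an efficient portfolio exists if and only if

$$
R_t-2V_t>0\qquad\text{for all }t\in[0,T]. \tag{4.2}
$$

It is then unique and is given by

$$
\pi_t=(\Sigma_t^\top)^{-1}\kappa_t\Big(\alpha e^{-\int_t^Tr}-X_t\Big),\qquad \alpha=x_0e^{\int_0^Tr}+\frac{\bar g}{1-e^{-\Gamma(T)}}. \tag{4.3}
$$

(iii) If $\mathrm{VR}(T)\le1/2$, the infimum in (2.1) is zero and is not attained.

*Proof.* The gains of admissible portfolios form a dense subspace of $\mathcal K$, and the mean is continuous on $L^2$. Rescaling an approximating sequence shows that the infimum in (2.1) equals the infimum of $\operatorname{Var}g$ over $g\in\mathcal K$ with $Eg=\bar g$.

(i) We have $L_0=e^{-\Gamma(T)}$. For $g$ as above, Theorem 3.1 gives

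$$
\bar g^2=\big(E[g(1-z_T)]\big)^2\le(1-L_0)\,Eg^2 .
$$

In particular $L_0<1$. Equality holds exactly for $g=\bar g(1-z_T)/(1-L_0)$. This element of $\mathcal K$ has mean $\bar g$ and variance $\bar g^2L_0/(1-L_0)$.

(ii) If $u$ is efficient, its terminal gain is the variable just found. Since $Z$, $Zz$ and $Zg^u$ are martingales,

$$
g^u_t=\bar g\,(1-z_t)/(1-L_0)\qquad\text{for all }t.
$$

Thus $u=\bar g\,z\kappa/(1-L_0)$, which is (4.3), and $Ez_t^2<\infty$ for all $t$.

Conversely, suppose $Ez_t^2<\infty$ for all $t$. The curve (4.1) is compact in $\mathcal P$. By (F1), $\sup_tEz_t^{2+\epsilon}<\infty$ for some $\epsilon>0$. Fix $q\in(2,2+\epsilon)$. Hölder's inequality and the equivalence of Gaussian moments give $\|z_t\kappa_t\|_{L^q}\le C\|\kappa_t\|_{L^2}$. By Minkowski's inequality, $E\|z\kappa\|^q<\infty$. So $z\kappa\in\Pi$ by (2.2), and (4.3) is efficient.

It remains to evaluate $Ez_t^2$. The density process of $P^*$ is $Lz^2/L_0$, so

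$$
Ez_t^2=L_0\,e^{\ell_t}\,E^*\exp\langle f_t,\Psi_tf_t\rangle. \tag{4.4}
$$

This Gaussian integral is finite exactly when $2\Psi_t^{1/2}V_t\Psi_t^{1/2}<I$, that is, when $R_t-2V_t>0$.

(iii) The infimum is zero because $1\in\mathcal K$. Suppose that $g_T^u=\bar g$ for some $u\in\Pi$. Apply Lemma 3.2 on $[0,T]$ with $\xi=\hat\theta$. On a cell $[s,t]$, the process $\mathcal E(-\int_s^\cdot\hat\theta^\top dv)\,(g^u-\bar g)$ is a local martingale whose supremum is integrable given $\mathcal G_s$. So $g_t^u=\bar g$ implies $g_s^u=\bar g$. Backward induction gives $0=g_0^u=\bar g$, a contradiction. $\square$

The next theorem shows that (4.2) always fails before the frontier collapses.

**Theorem 4.2.** Assume (G) and $T^*<\infty$. There is $T_1<T^*$ such that, for every $T\in(T_1,T^*)$, problem (2.1) is feasible and has a positive infimum, but no efficient portfolio exists.

*Proof.* For $T<T^*$ close to $T^*$ we have $1/2<\mathrm{VR}(T)<1$. Hence $\hat\theta\ne0$, the problem is feasible and its infimum is positive. Suppose that

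$$
2V_t\le R_t\quad\text{for all }t \tag{4.5}
$$

along a sequence $T\uparrow T^*$. We derive a contradiction. All limits below are taken along this sequence.

Let $t^*$ be the last zero of $\lambda_{T^*}$, and put $\delta=\min_{t\in[t^*,T]}\lambda_T(t)$. By Lemma 2.1, $0<\delta\to0$. Choose $\tau\ge t^*$ and a unit vector $\varphi\in H_\tau$ with

$$
\operatorname{Var}(Y(\varphi)|\mathcal G_\tau)=(1+\delta)/2 .
$$

Let $\mathsf A=\mathsf A_{2\log z_T}$. By (F2), the covariance operators of $Q$ and $P^*$ are $(I-\mathsf A/2)^{-1}$ and $(I-\mathsf A)^{-1}$. Set

$$
h=(I-\mathsf A/2)^{-1}\big(Y(\varphi)-EY(\varphi)\big)\in\mathcal H_T .
$$

For a scalar or vector Gaussian variable $U$ with centered components in $\mathcal H_T$, write

$$
U^h=\operatorname{Cov}(U,h)=\operatorname{Cov}_Q(U,Y(\varphi)).
$$

Since $Y$ is a $\mathcal G$-Brownian motion under $Q$, we have $h\perp\mathcal H_\tau$ and $Y(\varphi')^h=\langle\varphi',\varphi\rangle$ for all $\varphi'\in H$. In particular,

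$$
1=\langle h,(I-\mathsf A/2)h\rangle=Y(\varphi)^h\le\|h\|\sqrt{(1+\delta)/2}.
$$

Consequently

$$
0<\langle h,(I-\mathsf A)h\rangle=2-\|h\|^2\le2\delta,\qquad \langle h,\mathsf Ah\rangle\to2. \tag{4.6}
$$

On the other hand, $\operatorname{Cov}(U_1U_2,h^2)=2U_1^hU_2^h$ for such Gaussian variables. Applying this to step approximations of (4.1) gives

$$
\langle h,\mathsf Ah\rangle=-4\langle\kappa^h,\varphi\rangle-2\|\kappa^h\|^2 .
$$

To contradict (4.6), it is thus enough to prove that $\kappa^h=\hat\theta^h-p^h$ tends to zero in $L^2$.

Put $w_t=\Psi_tf_t^h$ and $U=\langle w_t,f_t\rangle$, so that $U^h=\langle w_t,R_tw_t\rangle$. By Cauchy–Schwarz, (4.5) and (4.6),

$$
(U^h)^2\le\operatorname{Var}^*(U)\,\langle h,(I-\mathsf A)h\rangle\le\delta\,\langle w_t,R_tw_t\rangle .
$$

Hence $\langle w_t,R_tw_t\rangle\le\delta$. This gives

$$
\|\chi_tf_t^h\|^2\le C\delta,\qquad \|w_t\|^2\le\delta/\lambda_T(t), \tag{4.7}
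$$

with $C$ independent of $t$ and $T$.

Fix a partition of $[0,T^*]$ into $j$ cells and restrict it to $[0,T]$. The first bound in (4.7) and $\|h\|^2\le2$ give

$$
\|\hat\theta^h\|\le\sqrt{jC\delta}+\Big(2\sum_iE\|\chi_{t_i,t_{i+1}}(\hat\theta-f_{t_i})\|^2\Big)^{1/2}.
$$

Let $T\uparrow T^*$ and then refine the partition. Lemma 2.1(iii), at horizon $T^*$, shows that $\hat\theta^h\to0$.

Finally, $p_t^h=2k_t^*w_t$ vanishes for $t\le t^*$, because $h\perp\mathcal H_{t^*}$. For $t>t^*$,

$$
|p_t^h|^2\le4\|k_t\|^2\,\delta/\lambda_T(t).
$$

The ratio $\delta/\lambda_T(t)$ is at most $1$. It tends to zero because $\lambda_T(t)\ge\lambda_{T^*}(t)>0$. The kernel $k$ is the restriction of the square-integrable kernel for horizon $T^*$. Dominated convergence gives $p^h\to0$, which completes the proof. $\square$

**Remark 4.1.** The proofs are unchanged if admissibility requires only $\|u\|<\infty$ almost surely and $E\sup_t|g_t^u|^2<\infty$, as in [1].

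Suppose instead that it requires only $E\|u\|^2<\infty$, as in [19]. Then Theorem 4.1(i), Theorem 4.1(iii) and Theorem 4.2 still hold. Indeed, $\sup_t|g^u_t|\in L^q$ for every $q<2$, which suffices for the argument in (iii). When $\mathrm{VR}(T)>1/2$, (F1) gives $Z_T\in L^{2+\epsilon}$, so $Zg^u$ is still a martingale. The lower bound in (i) and the identification of a minimizer therefore remain valid. A minimizer has $z_t\in L^q$ for all $q<2$, so $\mathsf A_{2\log z_t}\le I$. Since $\mathsf A_{\log(L_tz_t^2)}<I$, convexity gives $E^*\exp(s\langle f_t,\Psi_tf_t\rangle)<\infty$ for $0<s<1$. This implies (4.5), which is all that the proof of Theorem 4.2 uses.

The criterion is often easy to check.

**Corollary 4.1.**

(i) Adding signals cannot increase $T^*$.

(ii) If only returns are observed, it suffices to take $t=0$ in (1.1).

(iii) If $dN_t\ge2k_tk_t^*\,dt$ on $[0,T]$, then $\mathrm{VR}(T)>1/2$.

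*Proof.* (i) Conditioning reduces Gaussian variances.

(ii) Let $c$ be the infimum in (1.1) at $t=0$, and let $\varphi\in H_t$ and $s>t$. Then

$$
\operatorname{Var}(Y(\varphi)|\mathcal G_t)\ge\inf_{\varphi'}\operatorname{Var}Y(\varphi+\chi_{0,s}\varphi')\ge c\|\chi_s\varphi\|^2 .
$$

Now let $s\downarrow t$.

(iii) For $0\ne\varphi\in H_t$, (2.4) gives $\langle\varphi,R_t\varphi\rangle\ge\|\varphi+2\chi_tK^*\varphi\|^2$. This is positive because a Hilbert–Schmidt Volterra operator has no nonzero eigenvalue. $\square$

For one stock and one observed Volterra factor, the condition in (iii) is $\rho^2\le1/2$. By (i), its conclusion persists when the factor is hidden.

Away from the boundary case, the criterion also survives non-Gaussian perturbations, such as adding a bounded adapted drift to the driving Brownian motions.

**Proposition 4.1.** Let $\tilde P$ be equivalent to $P$ on $\mathcal F_T$, with the density and its reciprocal in every $L^q(P)$, $q<\infty$. Define admissibility using $\tilde P$. The Sharpe ratios under $\tilde P$ are bounded if $\mathrm{VR}(T)>1/2$. If $\mathrm{VR}(T)<1/2$, the infimum in (2.1) under $\tilde P$ is zero.

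*Proof.* In the first case, admissible gains have suprema in $L^q(P)$ for all $q<2$. As in Remark 4.1, $E[Z_Tg_T^u]=0$. The variable $Z_T\,dP/d\tilde P$ lies in $L^2(\tilde P)$, has mean one and is orthogonal to all gains. Its standard deviation bounds the Sharpe ratio.

In the second case, choose $t$ and a unit $\varphi\in H_t$ with $c=\operatorname{Var}(Y(\varphi)|\mathcal G_t)<1/2$. Choose $q>2$ with $cq<1$. Let $b\ge0$ be a nonzero smooth function supported in $[0,1]$. The standard normal mean of $b(\cdot-x)$ is $\epsilon_x=e^{-x^2/2+O(x)}$. By the heat equation and Itô's formula, $b(Y(\varphi)-x)-\epsilon_x$ is replicated on $[t,T]$ with $|u|\le C|\varphi|$ and bounded gains.

On $O_j=\{|E[Y(\varphi)|\mathcal G_t]|\le j\}$, the Gaussian tail bound gives

$$
\|1_{O_j}b(Y(\varphi)-x)\|_{L^q(P)}=o(\epsilon_x)\qquad(x\to\infty).
$$

So the gains $1_{O_j}(1-b(Y(\varphi)-x)/\epsilon_x)$ converge to $1_{O_j}$ in $L^2(\tilde P)$. Now let $j\to\infty$. $\square$

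## 5 Solvability in Factor Models

### 5.1 Linear factors

After normalizing the volatility, the model of [3, 19] reads

$$
\theta_t=a+Ay_t,\qquad dy_t=(d+Dy_t)\,dt+\Lambda\,dW_t,\qquad dB_t=\sigma\,dW_t,\qquad\sigma\sigma^\top=I .
$$

The coefficients are continuous deterministic functions of time, and $y_0$ is Gaussian and independent of $W$. We allow two kinds of information. Either the investor observes $Y$, possibly with further linear diffusion signals whose joint noise covariance with $Y$ is invertible, or $y_0$ is deterministic and the investor observes $W$.

Let $\hat y$ be the filter and $\beta$ its error covariance. Thus $\beta$ solves the Kalman–Bucy Riccati equation [16] in the first case and vanishes in the second. In both cases $d\hat y=(d+D\hat y)\,dt+d\hat M$, where $\hat M$ is a continuous martingale with

$$
d[\hat M,v]=J\,dt,\qquad d[\hat M]=\Xi\,dt,
$$

$$
F=\Lambda\sigma^\top,\qquad J=F+\beta A^\top,\qquad \Xi=D\beta+\beta D^\top+\Lambda\Lambda^\top-\dot\beta .
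$$

Consider the following linear system, which does not depend on the information:

$$
\frac{d}{ds}\begin{pmatrix}x\\ \mu\end{pmatrix}=\begin{pmatrix}D-2FA&4FF^\top-2\Lambda\Lambda^\top\\-A^\top A&-(D-2FA)^\top\end{pmatrix}\begin{pmatrix}x\\ \mu\end{pmatrix}+\begin{pmatrix}d-2Fa\\-A^\top a\end{pmatrix}. \tag{5.1}
$$

Let $(x^0,\mu^0)$ be the solution that vanishes at $T$. Let $(M_1,M_2)$ be the matrix solution of the homogeneous system with terminal value $(I,0)$.

**Theorem 5.1.** In this model, $\mathrm{VR}(T)>1/2$ if and only if $M_1+2\beta M_2$ is invertible throughout $[0,T]$. In that case put

$$
G=M_2(M_1+2\beta M_2)^{-1},\qquad q=\mu^0-G(x^0+2\beta\mu^0).
$$

Then

$$
\kappa_t=a+A\hat y_t-2J^\top(G\hat y_t+q),
$$

$$
\Gamma(T)=\int_0^T\big\{\operatorname{tr}(G\Xi)+(E\theta_s)^\top(a+Ax-2F^\top\mu)\big\}\,ds,
$$

where $(x,\mu)$ solves (5.1) with $\mu(T)=0$ and $x(0)+2\beta(0)\mu(0)=Ey_0$.

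If (2.1) is also feasible, an efficient portfolio exists if and only if all eigenvalues of $2G\bar V$ are less than $1$ throughout $[0,T]$. Here

$$
\dot{\bar V}=D_*\bar V+\bar VD_*^\top+\Xi,\qquad \bar V(0)=0,\qquad D_*=D-2JA+(4JJ^\top-2\Xi)G .
$$

*Proof.* For $\psi\in H_t$ let $\dot\mu=-D^\top\mu-A^\top\psi$ with $\mu(T)=0$. Integration by parts gives

$$
Y(\psi)-E[Y(\psi)|\mathcal G_t]=\mu(t)^\top(y_t-\hat y_t)+\int_t^T(\sigma^\top\psi+\Lambda^\top\mu)^\top dW .
$$

Hence $\xi(s)=\operatorname{Cov}(y_s,Y(\psi)|\mathcal G_t)$ satisfies

$$
\dot\xi=D\xi+F\psi+\Lambda\Lambda^\top\mu,\qquad\xi(t)=\beta(t)\mu(t),
$$

and $R_t\psi=\psi+2A\xi+2F^\top\mu$ on $(t,T]$.

Put $x(s)=E[y_s|\mathcal G_t]-2\xi(s)$. The equation $R_t\psi=\chi_tf_t$ is then equivalent to $\psi=a+Ax-2F^\top\mu$, where $(x,\mu)$ solves (5.1) with

$$
x(t)+2\beta(t)\mu(t)=\hat y_t,\qquad\mu(T)=0. \tag{5.2}
$$

The homogeneous version identifies $\ker R_t$ with $\ker(M_1+2\beta M_2)(t)$. This correspondence is injective, since $\psi=0$ forces $\mu=0$ and then $x=0$. As $R_t$ is norm continuous and $R_T=I$, it is positive for all $t$ exactly when it is injective for all $t$. This proves the first assertion. Solving (5.2) gives $\mu(t)=G\hat y_t+q$.

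Let $\mathcal O_t$ map a vector $y$ to the function $Ay(\cdot)\in H_t$, where $\dot y=Dy$ and $y(t)=y$. Then $df_t=\mathcal O_t\,d\hat M_t$ and $\mathcal O_t^*\psi=\mu(t)$. Therefore

$$
k_t=\mathcal O_tJ,\qquad dN_t=\mathcal O_t\Xi\,\mathcal O_t^*\,dt,\qquad \mathcal O_t^*\Psi_t\mathcal O_t=G .
$$

These identities give the formulas for $\kappa$ and $\Gamma$.

The density process of $P^*$ has stochastic logarithm $-2\int(G\hat y+q)^\top d\hat M-2\int\kappa^\top dv$. By Girsanov's theorem, under $P^*$ the filter solves a linear equation with drift matrix $D_*$. Its covariance is thus $\bar V$. The quadratic part of $\langle f_t,\Psi_tf_t\rangle$ is $\hat y_t^\top G\hat y_t$, so the last assertion follows from (4.4). $\square$

Thus one forward Riccati equation and linear equations do suffice, as [19] intended, but they must be joined by a matrix inverse that can fail to exist. The coupling (5.2) has the form of Whittle's risk-sensitive certainty equivalence [25].

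### 5.2 One factor

Let $m=1$, let $\theta_0$ be deterministic, and let

$$
d\theta_t=\eta(\bar\theta-\theta_t)\,dt+\gamma\big(\rho\,dB_t+\sqrt{1-\rho^2}\,dB_t^\perp\big),\qquad\eta,\gamma>0,\quad|\rho|\le1, \tag{5.3}
$$

where $B^\perp$ is an independent Brownian motion.

**Proposition 5.1.** Under full information the following hold.

(i) $T^*<\infty$ if and only if $\rho<-1/\sqrt2$ and $\eta/\gamma<2|\rho|+\sqrt{4\rho^2-2}$.

(ii) If $\rho\ge0$ or $\eta/\gamma\ge4|\rho|-1/(2|\rho|)$, an efficient portfolio exists for every horizon. Otherwise there is none for any sufficiently large horizon.

*Proof.* Put $b=\eta+2\rho\gamma$, $c=(4\rho^2-2)\gamma^2$ and $\mathsf p(g)=1-2bg+cg^2$. Here $\beta=0$, and $G=M_2/M_1$ solves $\dot G=-\mathsf p(G)$ with $G(T)=0$. It explodes at a finite time to maturity exactly when $c>0$ and $b<\sqrt c$. In that case

$$
T^*=\int_0^\infty\frac{dg}{\mathsf p(g)} .
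$$

This proves (i).

For (ii), the function $w=2G\bar V$ has $w(0)=w(T)=0$. For $t<T$ it satisfies

$$
\dot w=2\gamma^2G\,(1-w)+(4\rho^2\gamma^2G-1/G)\,w .
$$

Let $g_0=1/(2|\rho|\gamma)\in(0,\infty]$. If $\mathsf p$ has a positive zero not exceeding $g_0$, then $G<g_0$. Hence $\dot w<0$ whenever $w=1$, and $w$ never reaches $1$.

Such a zero exists when $\rho=0$, since then $c<0$. It exists when $\rho>0$, since then $\mathsf p(g_0)<0$. When $\rho<0$, it exists if

$$
\mathsf p(g_0)=4-\frac{\eta}{|\rho|\gamma}-\frac1{2\rho^2}\le0,
$$

which is the stated inequality.

Now let $\rho<0$ and $\mathsf p(g_0)>0$. Then $\mathsf p>0$ on $[0,g_0]$. For $c\le0$ this follows by concavity, and for $c>0$ it holds because the product of the zeros is $1/c>g_0^2$. If $T^*<\infty$, apply Theorem 4.1(iii). Otherwise there are $g_1>g_0$ and $\tau_1$ such that $G(t)\ge g_1$ for $t\le T-\tau_1$. On that interval, $\dot w$ is bounded below by a positive constant independent of $T$ as long as $w\le1$. So $w$ reaches $1$ when $T$ is large. $\square$

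For $\rho=-1$ the returns reveal the factor, so this is a case of the model in [19]. The frontier collapses at a finite horizon when $\eta/\gamma<2+\sqrt2$. Efficient portfolios disappear at long horizons when $\eta/\gamma<7/2$. The monthly values $\eta=0.0226$ and $\gamma=0.0189$, which are of the size used in calibrations such as [24], give $T^*\approx44$ months.

**Remark 5.1.** A single announcement can destroy the frontier. In (5.3), let the factor be hidden and stationary, with $\rho<-1/\sqrt2$ and $\gamma\ge2|\rho|\eta$. The returns have spectral density

$$
1+\frac{\gamma^2+2\rho\gamma\eta}{\eta^2+\omega^2}\ge1 .
$$

All variance ratios at $t=0$ are therefore at least $1$. By Corollary 4.1(ii), $T^*=\infty$ for an investor who sees only returns.

Now reveal $\theta_{t_1}$ at one date $t_1>0$. The conditional covariance of returns after $t_1$ is then the full-information one. So $T^*$ is at most $t_1$ plus the finite horizon of Proposition 5.1(i), although the ratios at $t=0$ have not changed.

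### 5.3 Stationary markets

Let the investor observe a $d$-dimensional Brownian motion $W$. Suppose that $B=\sigma W$ with $\sigma\sigma^\top=I$, and that

$$
\theta_t=\bar\theta+\int_0^t\mathsf k(t-s)\,dW_s,\qquad\mathsf k\in(L^1\cap L^2)(\mathbb R_+;\mathbb R^{m\times d}).
$$

Let $\mathcal T$ be the causal operator $w\mapsto\sigma w+\mathsf k*w$ on $L^2(\mathbb R_+)$. Its transfer function is $\Phi(s)=\sigma+\int_0^\infty e^{-st}\mathsf k(t)\,dt$. Define

$$
c(\Phi)=\inf\Big\{\sup_{\operatorname{Re}s>0}\|\Theta(s)\|:\ \Theta\text{ analytic},\ \Phi\Theta=I\Big\}\in(0,\infty].
$$

The Toeplitz corona theorem [23] (see also [2]) states the following for each $\delta>0$. One has $\|\mathcal T^*\varphi\|\ge\delta\|\varphi\|$ for all $\varphi$ if and only if $\Phi$ has an analytic right inverse bounded by $1/\delta$ on the right half-plane.

**Theorem 5.2.** In this market $\mathrm{VR}(T)\downarrow c(\Phi)^{-2}$ as $T\to\infty$. Thus $T^*<\infty$ if $c(\Phi)>\sqrt2$. If $c(\Phi)<\sqrt2$, then $T^*=\infty$ and

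$$
\lim_{T\to\infty}\frac{\Gamma(T)}T=\bar\theta^\top\big(2\Phi(0)\Phi(0)^\top-I\big)^{-1}\bar\theta+\sum_{j=1}^d\big\langle\mathsf k_j,(2\mathcal T\mathcal T^*-I)^{-1}\mathsf k_j\big\rangle,
$$

where the $\mathsf k_j$ are the columns of $\mathsf k$.

*Proof.* After translating $t$ to $0$, the conditional variance in (1.1) is $\|\mathcal T^*\varphi\|^2$, with $\varphi$ supported in $[0,T-t]$. Functions of bounded support are dense. The statements on $\mathrm{VR}$ and $T^*$ therefore follow from the corona theorem.

Let $c(\Phi)<\sqrt2$. Then $\mathcal R=2\mathcal T\mathcal T^*-I$ is bounded below by a positive constant. The trace term in $\Gamma(T)$ equals

$$
\sum_j\int_0^T\sup_{\varphi\in L^2[0,\tau]}\big\{2\langle\mathsf k_j,\varphi\rangle-\langle\varphi,\mathcal R\varphi\rangle\big\}\,d\tau .
$$

As $\tau\to\infty$, the integrand increases to $\langle\mathsf k_j,\mathcal R^{-1}\mathsf k_j\rangle$. This gives the second term of the limit.

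By continuity of $\Phi$ at $0$, we have $\Phi(0)\Phi(0)^\top\ge c(\Phi)^{-2}I$. Put $e=(2\Phi(0)\Phi(0)^\top-I)^{-1}\bar\theta$ and regard it as a constant function on $[0,T]$. Since $\mathsf k\in L^1$, the function $(R_0e)(s)$ is uniformly bounded and tends to $\bar\theta$ as $\min(s,T-s)\to\infty$. Hence $\|R_0^{-1}\bar\theta-e\|=o(\sqrt T)$, and $\langle\bar\theta,R_0^{-1}\bar\theta\rangle=T\,\bar\theta^\top e+o(T)$. $\square$

## 6 Concluding Remarks

Under Assumption (G), the conditional covariances of future returns decide whether the frontier is nondegenerate. Together with the mean and the covariance of the forecast curve, they also give its slope. Existence of an efficient portfolio is a strictly stronger property, characterized by (4.2).

We have assumed a deterministic interest rate and unconstrained trading. We have not shown that the horizons satisfying (4.2) always form an interval. In the stationary boundary case $c(\Phi)=\sqrt2$, Theorem 5.2 does not decide whether $T^*$ is finite, and Theorem 4.1 must be applied horizon by horizon.

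## References

[1] E. Abi Jaber, E. Miller and H. Pham, Markowitz portfolio selection for multivariate affine and quadratic Volterra models, *SIAM J. Financial Math.* 12 (2021).

[2] W. Arveson, Interpolation problems in nest algebras, *J. Funct. Anal.* 20 (1975).

[3] T. R. Bielecki and S. R. Pliska, Risk-sensitive dynamic asset management, *Appl. Math. Optim.* 39 (1999).

[4] A. Černý and C. Czichowsky, The law of one price in quadratic hedging and mean-variance portfolio selection, arXiv:2210.15613.

[5] A. Černý and J. Kallsen, On the structure of general mean-variance hedging strategies, *Ann. Probab.* 35 (2007).

[6] A. Černý and J. Kallsen, Mean-variance hedging and optimal investment in Heston's model with correlation, *Math. Finance* 18 (2008).

[7] C. De Franco, J. Nicolle and H. Pham, Bayesian learning for the Markowitz portfolio selection problem, arXiv:1811.06893.

[8] F. Delbaen, P. Monat, W. Schachermayer, M. Schweizer and C. Stricker, Weighted norm inequalities and hedging in incomplete markets, *Finance Stoch.* 1 (1997).

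[9] A. Gabih, H. Kondakji and R. Wunderlich, Well posedness of utility maximization problems under partial information in a market with Gaussian drift, arXiv:2205.08614.

[10] D. Hobson, Stochastic volatility models, correlation, and the $q$-optimal measure, *Math. Finance* 14 (2004).

[11] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[12] T. S. Kim and E. Omberg, Dynamic nonmyopic portfolio behavior, *Rev. Financial Stud.* 9 (1996).

[13] D. Li and W.-L. Ng, Optimal dynamic portfolio selection: multiperiod mean-variance formulation, *Math. Finance* 10 (2000).

[14] A. E. B. Lim, Quadratic hedging and mean-variance portfolio selection with random parameters in an incomplete market, *Math. Oper. Res.* 29 (2004).

[15] A. E. B. Lim and X. Y. Zhou, Mean-variance portfolio selection with random parameters in a complete market, *Math. Oper. Res.* 27 (2002).

[16] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

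[17] A. W. Lo and A. C. MacKinlay, Stock market prices do not follow random walks: evidence from a simple specification test, *Rev. Financial Stud.* 1 (1988).

[18] H. Markowitz, Portfolio selection, *J. Finance* 7 (1952).

[19] W.-K. Pang, Y.-H. Ni, X. Li and K.-F. C. Yiu, Continuous-time mean-variance portfolio selection with stochastic parameters, arXiv:1302.6669.

[20] M. Schweizer, Approximation pricing and the variance-optimal martingale measure, *Ann. Probab.* 24 (1996).

[21] Y. Shen, Mean-variance portfolio selection in a complete market with unbounded random coefficients, *Automatica* 55 (2015).

[22] L. A. Shepp, Radon–Nikodym derivatives of Gaussian measures, *Ann. Math. Statist.* 37 (1966).

[23] B. Sz.-Nagy and C. Foiaş, On contractions similar to isometries and Toeplitz operators, *Ann. Acad. Sci. Fenn. Ser. A I Math.* 2 (1976).

[24] J. A. Wachter, Portfolio and consumption decisions under mean-reverting returns: an exact solution for complete markets, *J. Financial Quant. Anal.* 37 (2002).

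[25] P. Whittle, Risk-sensitive linear/quadratic/Gaussian control, *Adv. Appl. Probab.* 13 (1981).

[26] J. Xiong, Z. Q. Xu and J. Zheng, Mean-variance portfolio selection under partial information with drift uncertainty, arXiv:1901.03030.

[27] J. Xiong and X. Y. Zhou, Mean-variance portfolio selection under partial information, *SIAM J. Control Optim.* 46 (2007).

[28] X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, *Appl. Math. Optim.* 42 (2000).
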